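# Dynamically symmetrizable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generic linear system cannot be made symmetric by a constant similarity transformation of its inputs and outputs. We show that a dynamic similarity transformation suffices, and we determine how many states it needs. Almost every real system with $n\ge2$ states and $m\ge2$ inputs and outputs is symmetrized by a stable and stably invertible gain, without any change in its poles. Under the same genericity assumption, the eigenvalues of the transfer function alone decide whether the result can be a relaxation system. If stability of the gain is not required, its minimal order is $\tfrac12(n-1)(m-1)+O(\log nm)$ for almost every system. Among systems with a nonsingular characteristic curve, those that admit a gain of order at most $k$ have codimension exactly $\max\{(n-1)(m-1)-2k,\,0\}$. In contrast, the order of a stable and stably invertible gain has no bound in terms of $n$ and $m$.

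## I. Introduction

A square system with transfer function $G(s)$ is symmetric, or reciprocal, if
$$\Sigma G^\top(s)=G(s)\Sigma \tag{1}$$
for a signature matrix $\Sigma$, that is, a diagonal matrix with diagonal entries $\pm1$. Such systems have structured realizations [2]. For the subclass of relaxation systems, some optimal control problems can be solved in closed form [3].

Taghavian and Sjölund [1] extended these benefits to systems for which
$$H=K^{-1}GK \tag{2}$$
is symmetric for a constant gain $K$. They also observed that generic systems have no such gain.

In this paper, we allow $K$ to be a filter $K(s)$. The control interpretation of (2) survives when $K$ and $K^{-1}$ are stable: a controller $C_s$ stabilizes $H$ if and only if $KC_sK^{-1}$ stabilizes $G$. We ask which systems can be symmetrized in this way, and how many states the filter needs.

The answers are governed by the genus $g$ of the Riemann surface of the eigenvalues of $G$. We work with *regular* systems, a class that contains almost every system with $n$ states and $m$ inputs and outputs. Generically, $g=(n-1)(m-1)$. We prove the following.

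- Every regular system has a stable and stably invertible symmetrizing gain (Theorem 1). An eigenvalue condition decides whether $H$ can be a relaxation system (Theorem 2).
- Every regular system has a real, possibly unstable, symmetrizing gain of order at most $g/2+12\log_2(g+2)$ (Theorem 3).
- Among systems with a nonsingular characteristic curve, each state of the gain removes exactly two of the $g$ obstructions to symmetry until none is left (Theorem 4). Hence almost every system needs order at least $g/2$.

The Riemann surface of a transfer function was studied in [4]. The correspondence between matrix functions and divisors on this surface is classical [5], as is the correspondence between symmetric matrices and theta characteristics [6]. Our trace forms follow Bender [7] and Hanselka [9].

The closest earlier results are the Helton–Vinnikov theorem [8] and its algebraic proof [9]. They construct a symmetric matrix with a prescribed real-rooted characteristic polynomial. This yields some rational similarity, but gives no control over its poles, zeros or order. A different dynamic construction, which embeds a symmetric system in a lossless one, is optimized in [10].

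Over the complex numbers, the order $\lceil g/2\rceil$ follows from Jacobi inversion, but this value can fail for real gains. For the real bound we adapt a method that Davis used for immersions of projective spaces [11].

Section II fixes the notation, and Section III introduces regular systems. Symmetrizing gains are constructed in Section IV, and their order is studied in Section V. Examples follow in Section VI and concluding remarks in Section VII.

## II. Notation and preliminaries

A system is a proper matrix $G\in\mathbb R(s)^{m\times m}$. A realization $G=D+C(sI-A)^{-1}B$ has the system matrix
$$P=\begin{bmatrix}A&B\\C&D\end{bmatrix}.$$
The system is *completely symmetric* if it has a realization with $P=P^\top$. It is a *relaxation system* if, in addition, $A\preceq0$ and $D\succeq0$.

For $a\in\mathbb P^1=\mathbb C\cup\{\infty\}$, let $\mathcal O_a$ be the ring of complex rational functions without a pole at $a$. The *order*, or McMillan degree, of a square rational matrix is
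$$\delta(K)=\sum_{a\in\mathbb P^1}\dim_{\mathbb C}\,(\mathcal O_a^m+K\mathcal O_a^m)/\mathcal O_a^m. \tag{3}$$
The summand is the multiplicity of the pole $a$. The order is invariant under transposition and inversion, and subadditive under products. We call $K$ *bistable* if $K$ and $K^{-1}$ are proper and have all their poles in the open left half-plane.

A *real curve* is a compact connected Riemann surface $X$ with an antiholomorphic involution $p\mapsto\bar p$. The circles of fixed points are its *ovals*. Functions and divisors are *real* if they are invariant under conjugation.

For a divisor $E$, we write $E_+$ for its positive part, $[E]$ for its class under linear equivalence $\sim$, and
$$\Gamma(E)=\{u:\operatorname{div}u+E\ge0\}.$$
If $E$ is real, then $\Gamma(E)$ has a real basis. Equivalent real divisors differ by the divisor of a real function.

Let $J$ be the Jacobian of $X$, and put $J_0=\{z+\bar z:z\in J\}$. This is the identity component of the conjugation-invariant subgroup of $J$, and it is a real torus whose dimension is the genus [13].

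## III. Regular systems

**Definition 1.** A system $G$ is *regular* if the following two conditions hold.

1. The polynomial $\det(\lambda I-G)$ is irreducible over $\mathbb C(s)$.
2. For each $a\in\mathbb P^1$, some $\Phi\in\mathbb C(s)[G]$ has no pole at $a$, and the curve $\det(\mu I-\Phi(s))=0$ is nonsingular at its points above $a$.

The freedom in choosing $\Phi$ accommodates poles. It also admits strictly proper systems, where one may take $\Phi=sG$ at infinity if $CB$ has distinct eigenvalues.

Let $G$ be regular. Then $\mathbb R(s)[G]$ is the field of real functions on a real curve $X$, of genus $g$ say. We write $\lambda$ for the function corresponding to $G$. The function $s$ has degree $m$. Let $F$ be its pole divisor and $R$ its ramification divisor, so that $\deg R=2(g+m-1)$.

The space $\mathbb R(s)^m$ is one-dimensional over $\mathbb R(s)[G]$. We identify the two, so that vectors become functions on $X$ and $G$ becomes multiplication by $\lambda$. Put
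$$\Lambda_a(E)=\{u:\operatorname{div}u+E\ge0\text{ at the points above }a\}.$$

By the second condition in Definition 1, $\mathcal O_a[\Phi]$ is the integral closure of $\mathcal O_a$ in the function field. This ring preserves $\mathcal O_a^m$, which is therefore a fractional ideal. Hence there is a real divisor $L$ with
$$\mathcal O_a^m=\Lambda_a(L)\qquad\text{for all }a\in\mathbb P^1. \tag{4}$$
Explicitly, $L=-\min_i\operatorname{div}e_i$, where $e_1,\dots,e_m$ are the functions corresponding to the standard basis. The row $(e_1,\dots,e_m)$ is a left eigenvector of $G$.

We call a real divisor $E$ *admissible* if
$$\deg E=g+m-1,\qquad\Gamma(E-F)=0.$$
By (4), $\Gamma(L+jF)$ consists of the polynomial vectors of degree at most $j$. The Riemann–Roch theorem then shows that $L$ is admissible.

**Lemma 1.** *Let $E$ be admissible.*

*(i) The space $\Gamma(E)$ has dimension $m$, and each of its bases is an $\mathcal O_a$-basis of $\Lambda_a(E)$ for every $a$. Let $H$ be the matrix of multiplication by $\lambda$ in a real basis. The multiplicity of $a$ as a pole of $H$ is the number of poles of $\lambda$ above $a$, counted with multiplicity.*

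*(ii) Let $K$ have this basis as its columns. Then $H=K^{-1}GK$ has the same poles as $G$, with the same multiplicities, and $\delta(K)=\deg(E-L)_+$. The poles of $K$ and $K^{-1}$ lie below the support of $E-L$.*

*Proof.* Let $F_a\sim F$ be the fibre above $a$. The map
$$\Gamma(E)\to\Lambda_a(E)/\Lambda_a(E-F_a)$$
has kernel $\Gamma(E-F_a)=0$. Its target has dimension $m$, and its source has dimension at least $m$ by Riemann–Roch. It is therefore bijective, and Nakayama's lemma gives the claim about bases.

By (3), the multiplicity of the pole $a$ of $H$ is the dimension of $(\Lambda_a(E)+\lambda\Lambda_a(E))/\Lambda_a(E)$. This is the stated number, which does not depend on $E$. The choice $E=L$ gives $G$ itself. The remaining claims follow from $K\mathcal O_a^m=\Lambda_a(E)$, (3) and (4). ∎

The symmetric bilinear forms over $\mathbb R(s)$ for which $G$ is self-adjoint are exactly
$$\beta_f(u,v)=\operatorname{Tr}(fuv),$$
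where $f$ is a real function and the trace sums over the fibres of $s$. Indeed, self-adjointness gives $\beta(u,v)=\beta(1,uv)$, and the trace form is nondegenerate. Since $R$ is the different divisor, for $f\neq0$,
$$\text{the $\beta_f$-dual of }\Lambda_a(E)\text{ is }\Lambda_a(R-E+\operatorname{div}f). \tag{5}$$

**Lemma 2.** *If $E$ is admissible and $2E\sim R$, then the basis in Lemma 1 can be chosen so that $H$ is symmetric.*

*Proof.* Write $2E-R=\operatorname{div}f$ with $f$ real. By (5), every $\Lambda_a(E)$ is self-dual. The Gram matrix of a real basis of $\Gamma(E)$ thus has no poles, so it is a constant nonsingular matrix. Choose the basis so that it is a signature matrix $\Sigma$. Then $\Sigma H$ is the Gram matrix of $\beta_{f\lambda}$ and is symmetric. This is (1) for $H$. ∎

**Lemma 3.** *For every real divisor $L$ of degree $g+m-1$, there is an admissible $E$ with $2E\sim R$ and $[E-L]\in J_0$.*

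*Proof.* The function $s$ maps each oval to the circle $\mathbb R\cup\{\infty\}$ and reverses direction an even number of times. Hence $R$, and therefore $R-2L$, has even degree on each oval.

Slide the points of $R-2L$ on each oval together. This joins $R-2L$, through real divisors, to a divisor $Z+\bar Z$ with $\deg Z=0$. Thus $[R-2L]\in J_0$. There are consequently $2^g$ classes $[M]\in J_0$ with $2(L+M)\sim R$. It remains to show that $\Gamma(L+M-F)=0$ for one of them.

The invariant sublattice of $H_1(X,\mathbb Z)$ is primitive of rank $g$. It is isotropic, because conjugation reverses orientation. Take it as the lattice of $a$-cycles, so that
$$J=\mathbb C^g/(\mathbb Z^g+\tau\mathbb Z^g),\qquad J_0=\mathbb R^g/\mathbb Z^g.$$
If all $2^g$ choices failed, Riemann's theorem would give a point $z$ with $\vartheta(z+b/2,\tau)=0$ for all $b\in\{0,1\}^g$. Fourier inversion in $b$ gives
$$\sum_{\nu\equiv c\ (\mathrm{mod}\ 2)}\exp(\pi i\,\nu^\top\tau\nu+2\pi i\,\nu^\top z)=0\qquad\text{for all }c\in\{0,1\}^g.$$
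These series are the standard basis of second-order theta functions for the period matrix $2\tau$. They have no common zero, because the square of an ample line bundle on an abelian variety has no base points [14]. This is a contradiction. ∎

Lemmas 1(i) and 3 use only a real curve and real functions $s,\lambda$ generating its function field. They can therefore also be used to construct systems from curves.

For $n\ge1$ and $m\ge2$, let $\mathcal U\subset\mathbb R^{(n+m)\times(n+m)}$ be the set of $P$ whose *characteristic curve*
$$\det\big((sI_n\oplus\lambda I_m)-P\big)=0 \tag{6}$$
is nonsingular in $\mathbb P^1\times\mathbb P^1$.

**Proposition 1.** *The set $\mathcal U$ is Zariski open and nonempty. Each $P\in\mathcal U$ is a minimal realization of a regular system with $g=(n-1)(m-1)$.*

*Proof.* A nonsingular curve of bidegree $(n,m)$ is irreducible and has genus $(n-1)(m-1)$. The left side of (6) equals $\det(sI-A)\det(\lambda I-G)$, so the first condition of Definition 1 holds.

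Given $a$, choose $c\in\mathbb C$ with $(a,c)$ outside the curve, and put $\Phi=(cI-G)^{-1}$. For finite $a$, this is a block of the inverse of $(sI\oplus cI)-P$, so it has no pole at $a$. For $a=\infty$, it has no pole because $cI-D$ is invertible. The curve of $\Phi$ is (6) in the coordinate $\mu=1/(c-\lambda)$. Hence $G$ is regular. Since $\lambda$ has $n$ poles, Lemma 1 gives $\delta(G)=n$.

Conversely, take a nonsingular real curve of bidegree $(n,m)$ that avoids $(\infty,\infty)$, and an admissible divisor on it. Lemma 1(i) gives a proper system of order $n$. For a minimal realization of this system, (6) vanishes on the given curve and has the same bidegree, so it defines that curve.

An example is
$$s^n(\lambda^m-2)=\lambda^{m-1}-1. \tag{7}$$
This curve is nonsingular and has the real point $(0,1)$. It therefore has real divisors of every degree, and an admissible one by Lemma 3. Thus $\mathcal U$ is nonempty. Nonsingularity is a Zariski open condition. ∎

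## IV. Dynamically symmetrizable systems

**Definition 2.** A nonsingular $K\in\mathbb R(s)^{m\times m}$ is a *symmetrizing gain* for $G$ if $K^{-1}GK$ satisfies (1). The least order of such a gain is denoted by $\kappa(G)$.

Thus $\kappa(G)=0$ exactly when $G$ is symmetrizable in the sense of [1]. If $K$ is a symmetrizing gain, then $Q=K\Sigma K^\top$ is symmetric and satisfies
$$GQ=QG^\top. \tag{8}$$

**Remark 1.** Unrestricted gains always exist, by a variant of the classical argument in [17]. Use the Frobenius normal form over $\mathbb R(s)$. A companion block with polynomial $\chi$ of degree $d$ is self-adjoint for the form that takes the coefficient of $\lambda^{d-1}$ in $uv\bmod\chi$. This form has determinant $\pm1$ and a totally isotropic subspace of dimension $\lfloor d/2\rfloor$. It is therefore congruent to a signature matrix. This construction does not ensure that $K$ or $H$ is stable, or even proper.

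**Theorem 1.** *Let $G$ be regular, and let $\Omega\subset\mathbb C$ be nonempty, open and invariant under conjugation. There is a symmetrizing gain such that $K$ and $K^{-1}$ are proper with all poles in $\Omega$, and $H$ has the same poles and multiplicities as $G$. In particular, $G$ has a bistable symmetrizing gain.*

*Proof.* The Abel map on $X^g$ is a local isomorphism on a dense set. Hence the classes of degree-zero divisors supported above $\Omega$ form a subgroup of $J$ with nonempty interior. Since $J$ is connected, this subgroup is all of $J$.

The divisor $E$ of Lemma 3 can therefore be replaced by an equivalent divisor $L+Z+\bar Z$, with $Z$ supported above $\Omega$. Apply Lemmas 1 and 2. ∎

**Remark 2.** Regularity cannot simply be dropped. Let
$$G=\begin{bmatrix}0&1&0\\0&0&z\\0&0&0\end{bmatrix},\qquad z=\frac{s-1}{s+1}.$$
Equation (8) forces $Q_{23}=Q_{33}=0$ and $Q_{22}=zQ_{13}$, so $\det Q=-zQ_{13}^3$. This determinant has a zero or a pole at $s=1$. Hence no symmetrizing gain is bistable.

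The next theorem shows that, for regular systems, complete symmetry up to a bistable gain is a property of the eigenvalues alone.

**Theorem 2.** *For a regular system $G$, the following are equivalent.*

*(a) Some nonsingular $K\in\mathbb R(s)^{m\times m}$ makes $H$ completely symmetric.*

*(b) Whenever $\operatorname{Im}s>0$ and $s$ is not a pole, all eigenvalues of $G(s)$ have nonpositive imaginary part.*

*(c) Some bistable $K$ makes $H$ completely symmetric, with the same poles and multiplicities as $G$.*

*When these hold, $H$ is a relaxation system if and only if the poles of $G$ are nonpositive and the eigenvalues of $G(\infty)$ are nonnegative.*

*Proof.* Clearly (c) implies (a). A completely symmetric $H$ satisfies $(H-H^*)/2i\preceq0$ in the upper half-plane. Since $G$ and $H$ have the same characteristic polynomial, (a) implies (b).

Assume (b). Then $\lambda$ has no poles above nonreal $s$, because it takes all large values near a pole. Every point above $\mathbb R\cup\{\infty\}$ is a limit of points above each half-plane, so $\lambda$ is real or infinite there.

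The pair $(s,\lambda)$ separates all but finitely many points of $X$. By continuity, every point above $\mathbb R\cup\{\infty\}$ is therefore fixed by conjugation. None of these points is ramified, since a real map $t\mapsto\pm t^j$ with $j\ge2$ takes real values at nonreal $t$. Hence $R=R_1+\bar R_1$ with $\deg R_1=\deg L$.

We now use the norm construction of [9]. Since $J$ is divisible, there are a divisor $Z$ of degree zero and a function $\phi$ with
$$\operatorname{div}\phi=L+2Z-R_1.$$
Put $E=L+Z+\bar Z$ and $f=\phi\bar\phi$, where $\bar\phi(p)=\overline{\phi(\bar p)}$. Then $\operatorname{div}f=2E-R$, and $f\ge0$ on the ovals. For real $u\ne0$, the function $\beta_f(u,u)$ is thus positive at all but finitely many real $s$.

If such a $u$ belonged to $\Gamma(E-F)$, then by (5) the function $\beta_f(u,u)$ would have no poles and would vanish at infinity. This is impossible. Thus $E$ is admissible, and Lemma 2 applies with $\Sigma=I$.

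Replacing $E$ by an equivalent real divisor multiplies $f$ by a square. So we may choose $K$ bistable, as in Theorem 1.

Now $H=H^\top$ is proper and has only real poles. Let $H_a(s-a)^{-j}$ be its leading term at a pole $a$. Each nonzero eigenvalue $\rho$ of the real symmetric matrix $H_a$ gives an eigenvalue of $H$ asymptotic to $\rho(s-a)^{-j}$. Condition (b) forces $j=1$ and $\rho>0$. Therefore
$$H=H(\infty)+\sum_a\frac{H_a}{s-a},\qquad H_a\succeq0.$$
Factoring the residues gives a realization with $P=P^\top$, which proves (c). The last claim holds because $H(\infty)$ and $G(\infty)$ have the same eigenvalues. ∎

## V. Order of the symmetrizing gain

By Lemma 1, a gain of low order is obtained by writing $E-L$, up to equivalence, as a difference of short effective divisors. These divisors must be real, which is the main difficulty. Put
$$k^*(g)=\min\big\{2\lceil g/2\rceil,\ g/2+12\log_2(g+2)\big\}.$$

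**Proposition 2.** *On a real curve of genus $g$, every class in $J_0$ has the form $[M_1-M_2]$, where $M_1$ and $M_2$ are real effective divisors of the same degree $k\le k^*(g)$.*

*Proof.* Represent the class by $M=Z+\bar Z$. If $M_2$ consists of $\lceil g/2\rceil$ conjugate pairs, then $M+M_2$ is equivalent to a real effective divisor by Riemann–Roch. This gives the first bound, which is the smaller one when $g\le3$. For the second bound, assume $g\ge4$.

*Step 1: a family of divisors.* The quotient of $X$ by conjugation is a compact surface with $r$ boundary circles, $h_0$ handles and $c\le2$ crosscaps. Here $g=2h_0+c+r-1$, and $c\geq1$ if $r=0$. Put
$$q=\max\{0,\lfloor(r-1)/2\rfloor\},\qquad h=h_0+q.$$
Then $g-3\le2h\le g$, and in particular $h\geq1$.

The handles lift to $X$ and give $h_0$ pairs of simple loops $\gamma_{2j-1},\gamma_{2j}$. The two loops of a pair cross once. There are no other intersections among the loops, their conjugates and the ovals. If $q>0$, also parametrize $2q+1$ ovals by loops $o_0,\dots,o_{2q}$.

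For a point $t=(t_1,\dots,t_{2h_0},\theta_1,\dots,\theta_{2q})$ of $\mathbb T=(\mathbb R/\mathbb Z)^{2h}$, define
$$\Delta_t=\sum_{i=1}^{2h_0}\big(\gamma_i(t_i)+\overline{\gamma_i(t_i)}\big)+\sum_{i=0}^{2q}o_i(\theta_i),\qquad\theta_0=\theta_1+\dots+\theta_{2q}.$$
The second sum is omitted when $q=0$.

Fix a real divisor $Y$ of large degree that has odd degree on every oval, and put $d=\deg(Y+\Delta_t)$. The real functions in $\Gamma(Y+M+\Delta_t)$ and in $\Gamma(Y+\Delta_t)$ form real vector bundles $V_1$ and $V_2$ over $\mathbb T$, of rank $d-g+1$.

*Step 2: the bundles.* Filter $V_1$ or $V_2$ by adding the terms of $\Delta_t$ one at a time. The first subbundle is trivial. Each later quotient is the fibre of the current line bundle at the added point.

For $\gamma_i$, this quotient is a complex line bundle. It is a tensor product of bundles pulled back from a circle, which are trivial, and of pullbacks of the diagonal bundle on $X\times X$. The latter measure intersections with earlier loops. Thus $\gamma_{2j-1}$ contributes a trivial bundle, and $\gamma_{2j}$ contributes a bundle of degree $\pm1$ pulled back from the $(t_{2j-1},t_{2j})$-torus.

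For $o_i$, the quotient is the Möbius bundle $\mu_i$ in the variable $\theta_i$. This is because $Y$ and $Y+M$ have odd degree on the oval, while the tangent bundle of the oval is trivial. Note that $\mu_0=\mu_1\otimes\dots\otimes\mu_{2q}$.

In the real K-theory of $\mathbb T$, put $\eta_i=\mu_i-1$ for $i\ge1$. Bott's computation of the groups $\widetilde{KO}(S^j)$ gives three facts:

- $2\eta_i=0$.
- For $i\ne j$, the product $\eta_i\eta_j$ is the reduced real class of a complex line bundle of degree one on the $(\theta_i,\theta_j)$-torus.
- Products of three distinct $\eta_i$ vanish.

Hence
$$\sum_{i=0}^{2q}(\mu_i-1)=\sum_{i\geq1}\eta_i+\prod_{i\geq1}(1+\eta_i)-1=\sum_{1\le i<j}\eta_i\eta_j.$$

Let $\mathcal I$ consist of the $h_0$ coordinate pairs $(t_{2j-1},t_{2j})$ and all pairs $(\theta_i,\theta_j)$ with $1\le i<j$. For $j\in\mathcal I$, let $\mathcal L_j$ be the corresponding line bundle of degree $\pm1$. Both $V_1$ and $V_2$ are stably isomorphic, as real bundles, to $\bigoplus_j\mathcal L_j$. Stably isomorphic bundles of equal rank greater than $\dim\mathbb T$ are isomorphic. Since $d$ is large, both bundles therefore contain a copy of
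$$W=\mathbb C^{\rho-|\mathcal I|}\oplus\bigoplus_{j\in\mathcal I}\mathcal L_j,\qquad\rho=\lfloor(d-g+1)/2\rfloor.$$

*Step 3: an Euler class.* Let $k$ be the largest integer with $k\equiv d\pmod2$ and $k\le g/2+12\log_2(g+2)$. Put $l=(d-k)/2$.

Fix $l$ distinct pairs of nonreal conjugate points, away from the loops and from the supports of $Y$ and $M$. Evaluation at one point of each pair gives real-linear bundle maps $\psi_1,\psi_2:W\to\mathbb C^l$.

Suppose that both maps have a kernel at the same $t$. Subtract the $l$ pairs from $Y+M+\Delta_t$ and from $Y+\Delta_t$. The results are equivalent to real effective divisors $M_1$ and $M_2$ of degree $k$, and $M_1-M_2\sim M$. We may therefore assume that there is no such $t$ and derive a contradiction.

Each $\mathcal L_j\oplus\bar{\mathcal L}_j$ is trivial. Hence $W'=\bigoplus_j\bar{\mathcal L}_j$ satisfies $W\oplus W'\cong\mathbb C^e$, where $e=\rho+|\mathcal I|$. Let $\xi_1,\xi_2$ be the tautological real line bundles on
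$$\mathbb T\times\mathbb{RP}^{2e-1}\times\mathbb{RP}^{2e-1}.$$
The maps $\psi_i\oplus\mathrm{id}_{W'}$ define sections of $\xi_i\otimes_{\mathbb R}(\mathbb C^l\oplus W')$, and these two sections have no common zero. Give $W'$ its conjugate complex structure for $i=1$ and its own for $i=2$. The Euler class of the direct sum of the two bundles then vanishes in complex cobordism $MU^*$. We use the standard properties of this theory in [15].

Let $x$, $y$ and $\epsilon_j$ be the Euler classes of $\xi_1\otimes\mathbb C$, $\xi_2\otimes\mathbb C$ and $\mathcal L_j$. Up to sign, $\epsilon_j$ is the product of the two degree-one coordinate classes in the pair $j$. In particular, $\epsilon_j^2=0$, and $\bar{\mathcal L}_j$ has Euler class $-\epsilon_j$.

The formal group sum of $x$ and $\epsilon_j$ is thus $x+\epsilon_ju(x)$, for a power series $u$ with $u(0)=1$. We obtain
$$0=(xy)^l\prod_{j\in\mathcal I}\Big(xy+\epsilon_j\big(yu(x)-xu(y)\big)\Big).$$
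The series $yu(x)-xu(y)$ is a unit times $x-y$.

Take the coefficient of the product of all $2h$ coordinate classes. The contributing subsets of $\mathcal I$ are the perfect matchings of the coordinates. Their number is $1\cdot3\cdots(2q-1)$, which is odd. Therefore an odd multiple of
$$(xy)^{l+|\mathcal I|-h}(x-y)^h \tag{9}$$
vanishes in $MU^*(\mathbb{RP}^{2e-1}\times\mathbb{RP}^{2e-1})$.

The space $\mathbb{RP}^{2e-1}$ is the circle bundle of the square of the tautological bundle on $\mathbb{CP}^{e-1}$. Write $[2](x)$ for the formal double of $x$. The Gysin sequence for the first factor gives
$$MU^{\mathrm{even}}(\mathbb{RP}^{2e-1}\times\mathbb{CP}^{e-1})=MU^*[x,y]/(x^e,y^e,[2](x)).$$
The Gysin sequence for the second factor then shows that an odd multiple of (9) lies in the ideal $(x^e,y^e,[2](x),[2](y))$.

*Step 4: a test ring.* The ring below is a form of Drinfeld's ring of level structures [12]. Let $\mathbb Z_2$ denote the 2-adic integers. The Weierstrass curve with coefficients $a_1=v$, $a_3=1$ and $a_2=a_4=a_6=0$ has a formal group law over $\mathbb Z_2[[v]]$ with
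$$\varphi(z):=[2](z)/z=2-vz-7z^3+O(z^4);$$
see [16, Ch. IV]. Define
$$S=\mathbb Z_2[[v,x,y]]\Big/\Big(\varphi(x),\ \frac{\varphi(x)-\varphi(y)}{x-y}\Big).$$

Modulo the square of the maximal ideal $(2,v,x,y)$, the two relations are $2$ and $-v$. Hence $S$ is a regular local ring with parameters $x,y$, and its associated graded ring is $\mathbb F_2[x,y]$. The second relation shows that $v$ has initial form $x^2+xy+y^2$. The first then shows that $2$ has initial form $xy(x+y)$.

By Quillen's theorem, $MU^*$ carries the universal formal group law, so it maps to $S$. In $S$ we have $[2](x)=[2](y)=0$, and odd integers are units. Thus (9) lies in $(x^e,y^e)S$. Since $x,y$ is a regular sequence, we can cancel the power of $xy$ to obtain
$$(x-y)^h\in(x^b,y^b)S,\qquad b=\rho+h-l\ge\frac{k-g}{2}+h>0. \tag{10}$$

*Step 5: the contradiction.* Put $\ell=\log_2(h+1)$, and choose a power of two $2^\sigma\in(2\ell,4\ell]$. Let $w$ be the least multiple of $2^\sigma$ with $2w\ge h$, and let $\alpha$ be the number of ones in the binary expansion of $w$. Then $w<h/2+4\ell$. Also $\alpha\le\ell$, because $w/2^\sigma\le h$.

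Let $\mathfrak a=(x^{w+2\alpha+1},y^{w+2\alpha+1})$. Modulo $\mathfrak a$, the expansion of $(x-y)^{2w}$ retains only the terms
$$\pm\binom{2w}{w+j}x^{w+j}y^{w-j},\qquad|j|\le2\alpha<2^\sigma.$$
The central binomial coefficient has 2-adic valuation $\alpha$. For $0<j<2^\sigma$, the ratio
$$\binom{2w}{w\pm j}\Big/\binom{2w}{w}=\frac{w}{w+j}\prod_{i=1}^{j-1}\frac{w-i}{w+i}$$
has positive valuation. The sum of the retained terms therefore has initial form $(xy)^{w+\alpha}(x+y)^\alpha$. This form contains the monomial $x^{w+2\alpha}y^{w+\alpha}$.

The initial ideal of $\mathfrak a$ is generated by the same two powers of $x$ and $y$, since both ideals have colength $(w+2\alpha+1)^2$. It follows that $(x-y)^{2w}\notin\mathfrak a$, and hence $(x-y)^h\notin\mathfrak a$.

By (10), this forces $b\le w+2\alpha<h/2+6\ell$. Using $g-3\le2h\le g$, we find
$$k<g-h+12\ell\le g/2+12\log_2(g+2)-21/2.$$
This contradicts the choice of $k$. ∎

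**Theorem 3.** *Every regular system of genus $g$ has a symmetrizing gain of order at most $k^*(g)$, for which $H$ has the same poles and multiplicities as $G$. Under condition (b) of Theorem 2, $H$ can also be made completely symmetric.*

*Proof.* Take $E$ from Lemma 3 or, under (b), from the proof of Theorem 2. In both cases $[E-L]\in J_0$. By Proposition 2, we can replace $E$ by $L+M_1-M_2$ with $\deg M_1\le k^*(g)$. Apply Lemmas 1 and 2. ∎

A general symmetrizing gain need not come from Lemma 2, and it may change the order of the system. The next lemma applies to all gains.

**Lemma 4.** *If a regular system has a symmetrizing gain $K$ of order at most $k$, then $R-2L\sim N$ for a real divisor $N$ with $\deg N=0$ and $\deg N_+\le2k$. The divisor $N$ is supported above the poles of $K$ and $K^{-1}$.*

*Proof.* Put $Q=K\Sigma K^\top$. By (8), the form $u^\top Q^{-1}v$ equals $\beta_f$ for some real $f\neq0$. The dual of $\mathcal O_a^m$ under this form is $Q\mathcal O_a^m$. By (4) and (5),
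$$Q\mathcal O_a^m=\Lambda_a(L+N),\qquad N=R-2L+\operatorname{div}f.$$
Hence $\deg N_+=\delta(Q)\le2k$. Moreover, $N$ vanishes above every point where $K$ is finite and invertible. ∎

**Theorem 4.** *Let $n\ge1$, $m\ge2$ and $g=(n-1)(m-1)$. For every integer $k\ge0$, the set*
$$\mathcal S_k=\{P\in\mathcal U:\kappa(G)\le k\}$$
*is semialgebraic and has codimension exactly $\max\{g-2k,0\}$.*

*Proof.* The set is semialgebraic by the Tarski–Seidenberg theorem. We count dimensions through the map $P\mapsto(X,[L])$. The curves (6) range over an open subset of a space of dimension $(n+1)(m+1)-1$. For fixed $X$, the class $[L]$ depends algebraically on $P$, through the left eigenvector.

Two systems with the same $X$ and $[L]$ represent $\lambda$ in two bases of $\Gamma(L)$. The fibres of the map are therefore the orbits of $GL_n(\mathbb R)\times GL_m(\mathbb R)$ under block-diagonal similarity.

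A constant matrix that commutes with $G$ corresponds to a function on $X$ without poles, so it is a scalar. By minimality, the stabilizer of $P$ then consists of scalars. Each orbit thus has dimension $n^2+m^2-1$. Note that
$$(n+1)(m+1)-1+(n^2+m^2-1)=(n+m)^2-g.$$
It suffices to prove two claims about the classes $[L]$ that occur in $\mathcal S_k$. They form a set of dimension at most $\min\{2k,g\}$ for every $X$. They attain this dimension whenever $X$ has a real point, which holds for all curves near (7).

For the first claim, the poles of $K$ and $K^{-1}$ form a conjugation-invariant set of at most $2k$ points. Such sets depend on at most $2k$ real parameters. Each of them allows only finitely many divisors $N$ in Lemma 4. Each $N$ allows at most $2^{2g}$ classes with $2L\sim R-N$. The bound $g$ holds because the real points of $J$ have dimension $g$.

For the second claim, Lemma 3 gives an admissible $E$ with $2E\sim R$. Put
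$$L=E+\sum_{i=1}^k(p_i-q_i),$$
where the $p_i$ and $q_i$ are real points. Admissibility is an open condition, so $L$ is admissible when each $p_i$ is close to $q_i$. By the construction in Proposition 1 and by Lemmas 1 and 2, the corresponding system lies in $\mathcal S_k$.

No nonzero holomorphic differential vanishes on an arc. Hence $2k$ general real points impose $\min\{2k,g\}$ independent conditions on these differentials. This number is the rank of the differential of $(p,q)\mapsto[L]$, which proves the claim. ∎

**Corollary 1.** *Let $n,m\ge2$ and $g=(n-1)(m-1)$. For almost every $P$,*
$$\lceil g/2\rceil\ \le\ \kappa(G)\ \le\ g/2+12\log_2(g+2),$$
*and the minimum is attained by a gain that is proper with a proper inverse. The lower bound is an equality on a nonempty open set.*

*Proof.* The bounds and the last claim follow from Proposition 1 and Theorems 3 and 4.

The substitution $s\mapsto s/(1+\varepsilon s)$ preserves $\kappa$. For small $\varepsilon\ne0$, it changes $P$ only slightly and makes a given gain finite and invertible at infinity. The semialgebraic set of $P\in\mathcal U$ without such a minimal gain therefore has empty interior, and hence measure zero. ∎

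**Remark 3.** Real systems need not have a single generic order. Let $n=m=2$, so that $g=1$ and $\kappa=1$ on an open set. There is also an open set of $P\in\mathcal U$ whose curves are close to $(s^2+1)(\lambda^2+1)=0$ and have no real points.

A first-order real gain has its pole and zero in $\mathbb R\cup\{\infty\}$. On these curves, the divisor $N$ of Lemma 4 is then a combination of whole fibres, so $N\sim0$. Lemma 2 with $E=L$ gives $\kappa=0$. Hence $\kappa=2$ almost everywhere on this second open set.

**Remark 4.** For $m=2$, the logarithmic term is unnecessary. Put $k=2\lceil g/4\rceil$. By Riemann–Roch, $E-L+kF$ is equivalent to a real effective divisor. Since $k$ is even, this divisor splits into real effective divisors $M_1,M_2$ of degree $k$. If $\iota$ exchanges the two sheets of $s$, then $E-L\sim M_1-\iota M_2$.

Thus $\kappa\le2\lceil g/4\rceil$ for every regular two-port. In particular, $\kappa=\lceil(n-1)/2\rceil$ for almost every two-port with $n\equiv0$ or $1\pmod4$.

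The conclusions of Theorems 1 and 3 cannot in general be achieved by the same gain.

**Proposition 3.** *Let $n,m\ge2$. For every $k$, there is a stable system with $P\in\mathcal U$ whose bistable symmetrizing gains all have order greater than $k$.*

*Proof.* Use the curve (7), on which $\lambda$ has poles only above $s=0$. Let $\mathcal N_\varepsilon$ be the set of classes of degree-zero divisors $N$ supported above $|s|\le\varepsilon$ with $\deg N_+\le2k$. These sets are compact and decrease to the finite set $\mathcal N_0$.

Since $g\ge1$, there are infinitely many admissible classes. Choose one with $[R-2L]\notin\mathcal N_0$. Then $[R-2L]\notin\mathcal N_\varepsilon$ for some $\varepsilon>0$. Let $G_0$ be the corresponding system, and put
$$G(s)=G_0\Big(\varepsilon\,\frac{s+1}{s-1}\Big).$$
Its only pole is $-1$, and its characteristic curve is nonsingular. The substitution maps the open left half-plane onto the disc of radius $\varepsilon$. A bistable symmetrizing gain of order at most $k$ for $G$ would therefore contradict Lemma 4 for $G_0$. ∎

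## VI. Examples

### A. The quadruple-tank process

With $p_i=1+sT_i$, the tank model considered in [1] is
$$G=\begin{bmatrix}c_{11}/p_1&c_{12}/(p_1p_3)\\c_{21}/(p_2p_4)&c_{22}/p_2\end{bmatrix}.$$
The polynomial matrix $\Phi=p_1p_2p_3p_4\,(G-\tfrac12\operatorname{tr}(G)I)$ has the characteristic equation
$$\mu^2=p_3p_4\Big(\tfrac14p_3p_4(c_{11}p_2-c_{22}p_1)^2+c_{12}c_{21}p_1p_2\Big).$$
The right side has six distinct roots for generic parameters, as one sees by taking $c_{12}c_{21}$ small and nonzero. In that case $G$ is regular of genus two, with $\Phi/s^3$ used at infinity.

Hence the process generically has a bistable symmetrizing gain, with no equality constraints on its time constants. If stability of the gain is not required, order two suffices.

### B. A first-order gain

Consider
$$G(s)=\frac1{(s+1)(s+2)}\begin{bmatrix}2s^2+33s+67&3(s+3)(s+5)\\-9(s+4)&-18\end{bmatrix}.$$
For constant symmetric $Q$, equation (8) reads
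$$(G_{11}-G_{22})Q_{12}+G_{12}Q_{22}-G_{21}Q_{11}=0.$$
The three coefficient functions are linearly independent over $\mathbb R$, so $G$ has no constant symmetrizing gain. However, the first-order bistable gain
$$K(s)=\begin{bmatrix}\frac{s+3}{s+4}&0\\0&1\end{bmatrix}\begin{bmatrix}2&-1\\-1&1\end{bmatrix}$$
gives the relaxation system
$$K^{-1}GK=\begin{bmatrix}1+\frac{18}{s+1}&1\\1&1+\frac9{s+2}\end{bmatrix}.$$
Thus $\kappa(G)=1$.

### C. Frequency-weighted optimal control

Let $G$ be regular and stable. Suppose that it satisfies condition (b) of Theorem 2 and that $G(\infty)$ has nonnegative eigenvalues. Then a bistable $K$ gives a relaxation system
$$H=D_s+B_s^\top(sI-A_s)^{-1}B_s,\qquad A_s\prec0.$$
Consider the disturbed plant $y=Gu+KB_s^\top(sI-A_s)^{-1}w$ and the cost
$$\sup_{\|w\|_2\le1}\ \|K^{-1}y\|_2^2+\|K^{-1}u\|_2^2.$$
As in [1], the weights are determined by the symmetrizing transformation.

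In the variables $u_s=K^{-1}u$ and $y_s=K^{-1}y$, this is Problem 1 of [3] with unit weights. By [3, Theorem 2], the feedback $u_s=-H(0)y_s$ is optimal among stabilizing controllers. Since $K$ is bistable, an optimal stabilizing controller for $G$ is
$$u=-K(s)H(0)K(s)^{-1}y.$$

## VII. Conclusion

Almost every square system becomes symmetric under a stable and stably invertible similarity transformation. For regular systems, the eigenvalues of the transfer function decide whether the result can be of relaxation type. Without the stability requirement, the minimal order of the gain is generically $(n-1)(m-1)/2$, up to a logarithmic term.

We have not determined whether that term can be replaced by a constant for all $m$. It also remains open to characterize the nonregular systems that have a bistable symmetrizing gain.

## References

[1] H. Taghavian and J. Sjölund, "Symmetrizable systems," arXiv:2411.06887, 2024.

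[2] J. C. Willems, "Realization of systems with internal passivity and symmetry constraints," *J. Franklin Inst.*, vol. 301, 1976.

[3] R. Pates, C. Bergeling and A. Rantzer, "On the optimal control of relaxation systems," arXiv:1909.07219, 2019.

[4] A. G. J. MacFarlane and I. Postlethwaite, "Characteristic frequency functions and characteristic gain functions," *Int. J. Control*, vol. 26, 1977.

[5] P. van Moerbeke and D. Mumford, "The spectrum of difference operators and algebraic curves," *Acta Math.*, vol. 143, 1979.

[6] A. Beauville, "Determinantal hypersurfaces," *Michigan Math. J.*, vol. 48, 2000.

[7] E. A. Bender, "Classes of matrices over an integral domain," *Illinois J. Math.*, vol. 11, 1967.

[8] J. W. Helton and V. Vinnikov, "Linear matrix inequality representation of sets," *Comm. Pure Appl. Math.*, vol. 60, 2007.

[9] C. Hanselka, "Characteristic polynomials of symmetric matrices over the univariate polynomial ring," arXiv:1610.06634, 2016.

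[10] L. Baratchart, P. Enqvist, A. Gombani and M. Olivi, "Minimal symmetric Darlington synthesis," arXiv:1105.0611.

[11] D. M. Davis, "A strong non-immersion theorem for real projective spaces," *Ann. of Math.*, vol. 120, 1984.

[12] V. G. Drinfeld, "Elliptic modules," *Math. USSR-Sb.*, vol. 23, 1974.

[13] B. H. Gross and J. Harris, "Real algebraic curves," *Ann. Sci. École Norm. Sup.*, vol. 14, 1981.

[14] C. Birkenhake and H. Lange, *Complex Abelian Varieties*, 2nd ed. Springer, 2004.

[15] J. F. Adams, *Stable Homotopy and Generalised Homology*. University of Chicago Press, 1974.

[16] J. H. Silverman, *The Arithmetic of Elliptic Curves*, 2nd ed. Springer, 2009.

[17] O. Taussky and H. Zassenhaus, "On the similarity transformation between a matrix and its transpose," *Pacific J. Math.*, vol. 9, 1959.
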